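\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\H}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ee}{\mathrm e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
\Large\textbf{Quaternion Gaussian matrices have the restricted isometry constants of real ones of four times the size}
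\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that on an arbitrary set $T$ of unit vectors the restricted isometry constant of a quaternion Gaussian $m\times n$ matrix equals that of a real Gaussian $4m\times4n$ matrix, up to a relative error $O(w(T)^{-1/2})$, where $w(T)$ is the Gaussian width. The estimate is two-sided and uniform in $m$ and $n$. We also give an explicit sufficient number of rows, with optimal coefficients at the width and at the failure probability. For sparse vectors it improves the bound of Bade\'nska and B{\l}aszczyk for all values of the parameters.
\end{abstract}

\section{Introduction}

The \textit{restricted isometry property} (RIP) of Cand\`es and Tao~\cite{ct} is a standard sufficient condition for sparse recovery, and it plays the same role for signals over the quaternion algebra~$\H$~\cite{bb2}. We study it for an arbitrary set of signals. Throughout, $T$ is a nonempty closed subset of the unit sphere of $\H^n=\R^{4n}$.

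\begin{definition}
The restricted isometry constant on $T$ of an $\R$-linear map $\Phi\colon\H^n\to\H^m$ and the Gaussian width of $T$ are
$$ \delta_T(\Phi)=\max_{x\in T}\left|\norm{\Phi x}^2-1\right|,\qquad w(T)=\E\max_{x\in T}h\cdot x, $$
where $h$ is a standard Gaussian vector in $\R^{4n}$. If $T=T_s$ is the set of unit vectors with at most $s$ nonzero quaternion coordinates, we write $\delta_s(\Phi)$.
\end{definition}

Let $\Phi\in\H^{m\times n}$ have independent quaternion Gaussian entries of variance $\frac1m$. Bade\'nska and B{\l}aszczyk~\cite[Theorem~4.2]{bb} proved that for $\delta\in(0,1/\sqrt3)$ one has $\delta_s(\Phi)<\delta$ with probability at least $1-\varepsilon$, provided that
\begin{equation}\label{old}
 m\geq\frac{10}{3}\delta^{-2}\left(15s+\ln\frac2\varepsilon+s\ln\frac ns\right).
\end{equation}
They pointed out that this is not sharp. Other results on quaternion matrices concern the extreme singular values of the whole matrix~\cite{lb,llj,cy}, and they reach $\delta_s$ only through a union bound over supports.

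Much more is known over $\R$. Gordon's theorem~\cite{gordon} bounds the distortion of any set by its width, with the best constant. For sparse vectors and proportionally growing dimensions, the bounds of Blanchard, Cartis and Tanner~\cite{bct} were improved by Bah and Tanner~\cite{bt} and by Stojnic~\cite{stojnic}. For fixed sparsity the exact threshold was found by Dong, Jiang, Pham and Yao~\cite{djpy}. These results do not apply to $\Phi$: as a real $4m\times4n$ matrix it has only $4mn$ independent entries out of $16mn$, and the covariance inequality behind Gordon's theorem is false for it (see Section~2). One can apply the real theorem to each of the four components of $\Phi x$, but this loses a factor of four in the number of rows.

\medskip
Our main result (Theorem~\ref{main}) says that the dependence between the entries has no effect at the leading order, in either direction and on any set. If $\Psi$ is a real $4m\times4n$ matrix with independent $\mathcal N(0,\frac1{4m})$ entries and $w(T)$ is large, then with overwhelming probability
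\begin{equation}\label{informal}
 \delta_T(\Phi)=\left(1+O\big(w(T)^{-1/2}\big)\right)\E\,\delta_T(\Psi).
\end{equation}
The implied constant is absolute. Thus the sufficient condition~\eqref{old} is replaced by one which is asymptotically necessary and sufficient. This includes the sets, such as $T_s$, on which inequalities of Gordon's type need not be tight. In particular, \eqref{informal} applies to $\delta_s$ as $n\to\infty$, however $m$ and $s$ depend on $n$, and the bounds of~\cite{bct,bt,stojnic} hold for quaternion matrices.

Our second result (Theorem~\ref{explicit}) is explicit. For all $\delta,\varepsilon\in(0,1)$ we have $\delta_T(\Phi)<\delta$ with probability at least $1-\varepsilon$ as soon as
\begin{equation}\label{new}
 \sqrt m\geq\frac{w(T)+3\sqrt2}{2(\sqrt{1+\delta}-1)}+\sqrt{\frac{\ln(2/\varepsilon)}{2(\delta-\ln(1+\delta))}}.
\end{equation}
Neither denominator can be increased, for any $\delta$. For sparse vectors this leads to a condition which is always weaker than~\eqref{old}.

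\medskip
Both results follow from one dimension-free estimate for the imaginary parts of the inner products that appear in Gaussian interpolation (Lemma~\ref{imaginary}). Several ingredients are borrowed. Interpolation with nested exponential averages is due to Guerra~\cite{guerra}, and comparison of exponential moments was used for the real RIP by Stojnic~\cite{stojnic}. An asymptotic relative of Lemma~\ref{imaginary} is Panchenko's theorem that overlap matrices in perturbed vector spin glasses become symmetric~\cite{panchenko}. That theorem rests on the Ghirlanda--Guerra identities, whereas we use an integration by parts in fixed dimension. We also mention the recent convex Gaussian min-max theorem for matrix variables~\cite{cgmt}, which is related because $\Phi x$ can be written as a real Gaussian matrix times a matrix with four columns. No convexity of $T$ is assumed here.

Section~2 describes quaternion vectors in real terms. Section~3 contains the comparison inequalities, and the theorems are proved in Section~4. In Section~5 we compare the explicit bound with~\eqref{old} and discuss its sharpness.

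\section{Quaternions}

We write $\mathbf i,\mathbf j,\mathbf k$ for the imaginary units, and the index $e$ always runs over these three. The conjugate transpose of $x$ is $x^*$. Put
$$ M=4m,\qquad N=4n. $$
We identify $\H^n$ with $\R^N$ and $\H^m$ with $\R^M$. The Euclidean product is then $x\cdot x'=\operatorname{Re}(x^*x')$, and $\norm{\cdot}$ is the Euclidean norm. Matrices in $\H^{m\times n}$ carry the entrywise Euclidean product. On both $\R^N$ and $\R^M$, the right multiplication $J_ex=xe$ is orthogonal and satisfies $J_e^2=-\mathrm{Id}$, so it is skew-symmetric.

For $x,x'\in\H^n$ and $y,y'\in\H^m$ we use the abbreviations
\begin{equation}\label{overlaps}
 a_0=x\cdot x',\qquad a_e=x\cdot J_ex',\qquad b_0=y\cdot y',\qquad b_e=y\cdot J_ey'.
\end{equation}

\begin{lemma}\label{algebra}
For $G\in\H^{m\times n}$ we have $y\cdot Gx=(yx^*)\cdot G$. Moreover,
$$ (yx^*)\cdot(y'x'^*)=a_0b_0+\sum_ea_eb_e. $$
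\end{lemma}

\begin{proof}
Since $\operatorname{Re}(pq)=\operatorname{Re}(qp)$ for quaternions $p,q$,
$$ (yx^*)\cdot G=\sum_{k,l}\operatorname{Re}(x_l\overline{y_k}G_{kl})=\operatorname{Re}(y^*Gx). $$
For $G=y'x'^*$ this is $\operatorname{Re}\big((y^*y')\overline{(x^*x')}\big)$, the Euclidean product of the quaternions $y^*y'=b_0-\sum_eb_ee$ and $x^*x'=a_0-\sum_ea_ee$.
\end{proof}

The proof of Gordon's theorem uses the inequality $(1-a_0)(1-b_0)\geq0$ for unit vectors. Over $\H$ it would require $(1-a_0)(1-b_0)+\sum_ea_eb_e\geq0$. This already fails for $m=n=1$, $x=y=1$ and $x'=\overline{y'}=\cos t+\mathbf i\sin t$ with $0<t<\frac\pi2$. We will show that the terms $a_eb_e$ are small on average.

\section{Quaternion Gaussian random matrices}

From now on $\Phi\in\H^{m\times n}$ has independent $\mathcal N_\H(0,\frac1m)$ entries, which means that its $4mn$ real components are independent $\mathcal N(0,\frac1M)$ variables. The matrix $\Psi\in\R^{M\times N}$ has independent $\mathcal N(0,\frac1M)$ entries. We put
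$$ G=\sqrt M\,\Phi,\qquad \Gamma=\sqrt M\,\Psi $$
and regard both as real $M\times N$ matrices. The vectors $g\in\R^M$ and $h\in\R^N$ are standard Gaussian, and $G,\Gamma,g,h$ are independent. The letters $c,C$ denote positive absolute constants which may change from line to line.

By Lemma~\ref{algebra}, for $X\in\{G,\Gamma\}$ we have $\E(y\cdot Xx)(y'\cdot Xx')=k_X$, where
\begin{equation}\label{cov}
 k_G=a_0b_0+\sum_ea_eb_e,\qquad k_\Gamma=a_0b_0.
\end{equation}
Taking $x=x'$ or $y=y'$, we see that in both cases $Xx$ has the law of $\norm xg$ and $X^Ty$ has the law of $\norm yh$.

For $\lambda>0$ write $\cE_\lambda Y=\lambda^{-1}\ln\E\,\ee^{\lambda Y}$, and let $\cE_0Y=\E Y$. If $Y$ is a $K$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{herbst}
 0\leq\frac{d}{d\lambda}\cE_\lambda Y\leq\frac{K^2}2,\qquad \Var Y\leq K^2,\qquad \Prob(|Y-\E Y|>t)\leq2\ee^{-t^2/(2K^2)}.
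\end{equation}
These are the usual consequences of the Gaussian logarithmic Sobolev inequality~\cite[Chapters~3 and~5]{blm}.

We begin with the classical Bochner-type formula for the second moment of a divergence, applied to a skew gradient.

\begin{lemma}\label{skew}
Let $U\colon\R^d\to\R$ be smooth, with bounded derivatives of all positive orders, and let $\mu$ be the probability measure with density proportional to $\exp(U(\xi)-\norm\xi^2/2)$. Let $S$ be a skew-symmetric matrix, $V=S\nabla U$ and $H=\nabla^2U$. Then
$$ \E_\mu\left[V\cdot HV+\tr(HSHS^T)\right]\leq\E_\mu\norm V^2. $$
\end{lemma}

\begin{proof}
For a smooth vector field $Y$ which grows at most polynomially, together with its derivative, integration by parts gives
\begin{equation}\label{ibp}
 \E_\mu[\xi\cdot Y]=\E_\mu[\dv Y+\nabla U\cdot Y].
\end{equation}
The derivative of $V$ is $SH$. Skew-symmetry gives $\dv V=\tr(SH)=0$ and $\nabla U\cdot V=0$. Hence \eqref{ibp} with $Y=(\xi\cdot V)V$ reads
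$$ \E_\mu(\xi\cdot V)^2=\E_\mu\left[\norm V^2+\xi\cdot SHV\right]. $$
Next take $Y=SHV$, that is, $Y_i=\sum_jV_j\partial_jV_i$. Since $\dv V=0$, we have $\dv Y=\tr(SHSH)=-\tr(HSHS^T)$. Also $\nabla U\cdot Y=-V\cdot HV$. Therefore
$$ 0\leq\E_\mu(\xi\cdot V)^2=\E_\mu\left[\norm V^2-\tr(HSHS^T)-V\cdot HV\right].\qedhere $$
\end{proof}

Let $\nu\geq0$. We call $\psi\colon\R^M\to\R$ \textit{$\nu$-admissible} if it is $1$-Lipschitz and $\psi(z)+\frac\nu2\norm z^2$ is convex. We always put
$$ \kappa=\nu\sqrt M. $$
Our aim is to estimate $\max_{x\in T}\psi(Gx)$. Convolution with a smooth kernel of small support preserves admissibility and changes $\psi$ uniformly by as little as we wish, and $T$ can be approximated by finite subsets. In the constructions and proofs up to Lemma~\ref{matrices} we therefore assume that $T$ is finite and that $\psi$ is smooth, with bounded derivatives of all positive orders. This also justifies all differentiations under the integral sign.

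Fix $\beta>0$. For $A\in\R^{M\times N}$ and $\zeta=(\zeta_1,\zeta_2)\in\R^N\times\R^M$ define
$$ f_x=\psi(Ax+\zeta_2)+\zeta_1\cdot x,\qquad F(A,\zeta)=\frac1\beta\ln\sum_{x\in T}\ee^{\beta f_x}. $$
Then $0\leq F-\max_xf_x\leq\beta^{-1}\ln\#T$. Brackets $\av\cdot$ denote the average over independent points $x,x'\in T$, each chosen with probabilities proportional to $\ee^{\beta f_x}$. Inside the brackets we use the notation~\eqref{overlaps} with
$$ y=\nabla\psi(Ax+\zeta_2),\qquad y'=\nabla\psi(Ax'+\zeta_2). $$
These vectors have norm at most one. Let $\xi=(h,g)$. For $\tau=\sigma^2$ with $\sigma\in(0,1]$, and for $0<\ell\leq\beta$, put
$$ Z(A,\tau,\ell)=\frac1\ell\ln\E_\xi\,\ee^{\ell F(A,\sigma\xi)}. $$
Let $\mu$ be the measure of Lemma~\ref{skew} for $U(\xi)=\ell F(A,\sigma\xi)$. Under $\E_\mu$, the brackets are evaluated at $\zeta=\sigma\xi$.

The next lemma is the key estimate. Its right-hand side does not depend on $T$, $n$ or~$\beta$.

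\begin{lemma}\label{imaginary}
For every $A$, every $0<\ell\leq\beta$ and every $e\in\{\mathbf i,\mathbf j,\mathbf k\}$,
$$ \beta\left|\E_\mu\av{a_eb_e}\right|\leq\frac{1+\kappa\sigma}{\ell\sigma^2}+\frac\nu2. $$
\end{lemma}

\begin{proof}
Let $\theta=\sqrt{1+\kappa\sigma}$. Choose a sign and let $S$ be the block diagonal matrix on $\R^N\times\R^M$ with blocks $\theta J_e$ and $\pm\theta^{-1}J_e$. Put $v=(x,y)$, $v'=(x',y')$, $\bar v=\av v$ and $\Sigma=\av{vv^T}-\bar v\bar v^T$. Since $v\cdot Sv'=\theta a_e\pm\theta^{-1}b_e$ and $\bar v\cdot S\bar v=0$,
\begin{equation}\label{B}
 \pm4\av{a_eb_e}\leq B:=\av{(v\cdot Sv')^2}=\tr(\Sigma S\Sigma S^T)+2\,S\bar v\cdot\Sigma S\bar v.
\end{equation}

Let $P$ be the projection onto the factor $\R^M$ and let $\alpha=\ell\sigma^2\nu$. Differentiating $U$ and using $\nabla^2\psi\succeq-\nu\,\mathrm{Id}$, we get
$$ V=\ell\sigma S\bar v,\qquad H+\alpha P\succeq\ell\sigma^2\beta\,\Sigma\succeq0. $$
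In particular $\norm V^2\leq\ell^2\sigma^2(\theta^2+\theta^{-2})$ and $\norm{PV}\leq\ell\sigma$, so
\begin{equation}\label{first}
 V\cdot HV\geq\ell^3\sigma^4\left(\beta\,S\bar v\cdot\Sigma S\bar v-\nu\right).
\end{equation}
The expression $\tr(K_1SK_2S^T)$ is increasing in each of the positive semidefinite matrices $K_1,K_2$. Moreover $SPS^T=S^TPS=\theta^{-2}P$. Expanding this expression at $K_1=K_2=H+\alpha P$ and using $\beta\geq\ell$, we obtain
\begin{equation}\label{second}
\begin{split}
 \tr(HSHS^T)+\theta^{-2}\left(2\alpha\tr(PH)+\alpha^2M\right)&\geq\ell^2\sigma^4\beta^2\tr(\Sigma S\Sigma S^T)\\
 &\geq\ell^3\sigma^4\,\frac\beta2\tr(\Sigma S\Sigma S^T).
\end{split}
\end{equation}

We claim that
\begin{equation}\label{laplace}
 \E_\mu\tr(PH)\leq\ell\sigma\sqrt M.
\end{equation}
Let $p=\E_\mu[\xi\cdot P\nabla U]$ and $q=\E_\mu\norm{P\nabla U}^2\leq\ell^2\sigma^2$. Formula~\eqref{ibp} with $Y=P\nabla U$ and with $Y=P\xi$ gives $\E_\mu\tr(PH)=p-q$ and $\E_\mu\norm{P\xi}^2=M+p$. By the Cauchy--Schwarz inequality, $p^2\leq q(M+p)$. If $p>q$, then $(p-q)^2\leq p(p-q)\leq qM$, which proves~\eqref{laplace}. If $p\leq q$, the claim is trivial.

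Add \eqref{first} and \eqref{second}, take $\E_\mu$, and apply Lemma~\ref{skew} and~\eqref{laplace}. The result is
$$ \ell^3\sigma^4\left(\frac\beta2\E_\mu B-\nu\right)\leq\ell^2\sigma^2\left(\theta^2+\theta^{-2}(1+\kappa\sigma)^2\right)=2\ell^2\sigma^2(1+\kappa\sigma). $$
Together with~\eqref{B}, used with both signs, this proves the lemma.
\end{proof}

We now compute the derivatives of $Z$. For $X\in\{G,\Gamma\}$ let
$$ \cL_X=\sum\Cov(X_{kl},X_{k'l'})\frac{\partial^2}{\partial A_{kl}\,\partial A_{k'l'}},\qquad Q_X(K)=\E\left(\tr K^TX\right)^2. $$
We have $\nabla_Af_x=yx^T$ and $\nabla_\zeta f_x=(x,y)$. Since $Xx$ is standard Gaussian, $\cL_Xf_x=\Delta_\zeta f_x=\Delta\psi$, where the Laplacian of $\psi$ is taken at $Ax+\zeta_2$. By~\eqref{cov},
\begin{align*}
 \cL_XF&=\av{\Delta\psi+\beta\norm y^2-\beta k_X}, & Q_X(\nabla_AF)&=\av{k_X},\\
 \Delta_\zeta F&=\av{\Delta\psi+\beta\norm y^2+\beta-\beta(a_0+b_0)}, & \norm{\nabla_\zeta F}^2&=\av{a_0+b_0}.
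\end{align*}
Apply $\cL_X$ and $\partial_\tau$ to the identity $\ee^{\ell Z}=\E_\xi\ee^{\ell F}$, using the heat equation for the latter. This gives
\begin{align}
 \cL_XZ+\ell\,Q_X(\nabla_AZ)&=\E_\mu\av{\Delta\psi+\beta\norm y^2-(\beta-\ell)k_X},\label{dA}\\
 2\,\partial_\tau Z&=\E_\mu\av{\Delta\psi+\beta\norm y^2+\beta-(\beta-\ell)(a_0+b_0)}.\label{dtau}
\end{align}
We also have
\begin{equation}\label{dl}
 0\leq Q_X(\nabla_AZ)\leq1,\qquad 0\leq\partial_\ell Z\leq\sigma^2.
\end{equation}
The first bound holds because $Q_X$ is convex and $\nabla_AZ$ is an average of matrices $yx^T$ with $Q_X(yx^T)\leq1$. The second follows from~\eqref{herbst}, as $F(A,\sigma\xi)$ is $\sqrt2\sigma$-Lipschitz in~$\xi$.

\begin{lemma}\label{vectors}
If $\psi$ is $\nu$-admissible and $\lambda>0$, then
$$ \cE_\lambda\max_{x\in T}\psi(Gx)\leq\cE_\lambda\psi(g)+w(T)+\sqrt{12+6\kappa}+\frac{3\nu}4. $$
\end{lemma}

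\begin{proof}
Fix $\gamma>0$ and $t_1\in(0,1)$. For $0\leq t\leq t_1$ let
$$ \sigma=\sqrt{1-t},\qquad \ell(t)=\lambda+\frac\gamma\sigma,\qquad \varphi(t)=\cE_\lambda Z\big(\sqrt t\,G,\,1-t,\,\ell(t)\big), $$
and take $\beta\geq\ell(t_1)$. Let $\E^*$ be the expectation in $G$ with weight proportional to $\ee^{\lambda Z}$. Gaussian integration by parts gives
$$ \varphi'=\E^*\left[\tfrac12\cL_GZ+\tfrac\lambda2Q_G(\nabla_AZ)-\partial_\tau Z+\ell'\,\partial_\ell Z\right]. $$
We have $\lambda\leq\ell$ and $\ell'\sigma^2=\gamma/(2\sigma)$. Thus \eqref{dA}--\eqref{dl} yield
$$ \varphi'\leq-\frac{\beta-\ell}2\,\E^*\E_\mu\Big\langle(1-a_0)(1-b_0)+\sum_ea_eb_e\Big\rangle-\frac\ell2+\frac\gamma{2\sigma}. $$
Here $(1-a_0)(1-b_0)\geq0$. By Lemma~\ref{imaginary} and the inequality $\ell\sigma^2\geq\gamma\sigma$,
$$ \varphi'\leq\frac{3(1+\kappa\sigma)}{2\gamma\sigma}+\frac{3\nu}4-\frac\lambda2,\qquad\text{so}\qquad \varphi(t_1)\leq\varphi(0)+\frac{3(2+\kappa)}{2\gamma}+\frac{3\nu}4-\frac{\lambda t_1}2. $$

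By~\eqref{herbst} and the independence of $g$ and $h$,
$$ \varphi(0)=\cE_{\lambda+\gamma}F(0,\xi)\leq\cE_\lambda F(0,\xi)+\gamma\leq\cE_\lambda\psi(g)+w(T)+\frac\lambda2+\gamma+\frac{\ln\#T}\beta. $$
At the other end we use $Z(A,\tau,\ell)\geq\E_\xi F(A,\sigma\xi)\geq\max_x\psi(Ax)-\sigma\sqrt M$. Let $\beta\to\infty$ and then $t_1\to1$. The choice $\gamma^2=\frac32(2+\kappa)$ gives the assertion.
\end{proof}

The same estimate compares $G$ with $\Gamma$ in both directions, after a small perturbation.

\begin{lemma}\label{matrices}
If $\psi$ is $\nu$-admissible and $0<\sigma\leq1$, then
$$ \left|\E\max_{x\in T}\psi(Gx+\sigma g)-\E\max_{x\in T}\psi(\Gamma x+\sigma g)\right|\leq\frac2\sigma+\frac{3\kappa}2+\frac{3\nu}4+\sigma\big(1+w(T)\big). $$
\end{lemma}

\begin{proof}
Let $\ell=1/\sigma$, $\beta\geq\ell$ and $\varphi(t)=\E Z(\sqrt t\,G+\sqrt{1-t}\,\Gamma,\sigma^2,\ell)$. By Gaussian integration by parts and~\eqref{dA},
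$$ 2\varphi'=\E(\cL_G-\cL_\Gamma)Z=-(\beta-\ell)\sum_e\E\,\E_\mu\av{a_eb_e}-\ell\,\E\left[Q_G(\nabla_AZ)-Q_\Gamma(\nabla_AZ)\right]. $$
Lemma~\ref{imaginary} and~\eqref{dl} give $|\varphi(1)-\varphi(0)|\leq\frac2\sigma+\frac{3\kappa}2+\frac{3\nu}4$.

For fixed $A$ and $g$, adding $\sigma h\cdot x$ to $\psi(Ax+\sigma g)$ changes the maximum over $T$, on average in $h$, by a number in $[0,\sigma w(T)]$. Also $0\leq Z-\E_\xi F\leq\ell\sigma^2=\sigma$ by~\eqref{herbst}. Hence, for every $A$,
$$ 0\leq Z(A,\sigma^2,\ell)-\E_g\max_{x\in T}\psi(Ax+\sigma g)\leq\sigma\big(1+w(T)\big)+\frac{\ln\#T}\beta. $$
It remains to let $\beta\to\infty$.
\end{proof}

Denote
$$ \rho_+(A)=\max_{x\in T}\norm{Ax},\qquad \rho_-(A)=\min_{x\in T}\norm{Ax}. $$
For $X\in\{G,\Gamma\}$, the variables $\rho_\pm(X)$ are $1$-Lipschitz functions of the independent standard Gaussian components of~$X$. Moreover,
\begin{equation}\label{mean}
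 \E\rho_\pm(X)\leq\sqrt M+w(T)+\sqrt{12}.
\end{equation}
For $G$ this is Lemma~\ref{vectors} with $\psi=\norm\cdot$, $\nu=0$ and $\lambda\to0$. For $\Gamma$ it holds without the last term by Gordon's theorem~\cite{gordon}.

\begin{corollary}\label{squares}
With $w=w(T)$ and for either sign,
$$ \left|\E\rho_\pm(G)^2-\E\rho_\pm(\Gamma)^2\right|\leq C\sqrt{1+w}\,\big(\sqrt M+w\big). $$
\end{corollary}

\begin{proof}
Let $\sigma=(1+w)^{-1/2}$ and $r=\sigma\sqrt M$. The functions $\psi(z)=\pm\sqrt{r^2+\norm z^2}$ are $\nu$-admissible with $\nu=1/r\leq1/(2\sigma)$ and $\kappa=1/\sigma$. According to the sign, let $Y_X$ be the maximum or the minimum over $T$ of $\sqrt{r^2+\norm{Xx+\sigma g}^2}$. Lemma~\ref{matrices} gives $|\E Y_G-\E Y_\Gamma|\leq5\sqrt{1+w}$. By \eqref{herbst} and~\eqref{mean}, $\Var Y_X\leq2$ and $\E Y_X\leq C(\sqrt M+w)$. Therefore
$$ \left|\E Y_G^2-\E Y_\Gamma^2\right|\leq C\sqrt{1+w}\,\big(\sqrt M+w\big). $$
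The variable $Y_X^2-r^2-\sigma^2\norm g^2-\rho_\pm(X)^2$ lies between the minimum and the maximum over $T$ of $2\sigma(X^Tg)\cdot x$. Given $g$, the vector $X^Tg$ has the law of $\norm gh$. Hence
$$ \left|\E Y_X^2-2\sigma^2M-\E\rho_\pm(X)^2\right|\leq2\sigma\sqrt M\,w\leq2\sqrt{1+w}\,\sqrt M. $$
The term $2\sigma^2M$ is the same for $G$ and $\Gamma$, and the claim follows.
\end{proof}

\section{Proof of the RIP}

To turn Corollary~\ref{squares} into a relative error we need a lower bound in the real case. We use the Slepian inequality and Sudakov's minoration~\cite[Chapter~7]{vershynin}. The first comparison in the proof is of the kind used for balanced spin glasses by Bates and Sohn~\cite{bs}.

\begin{lemma}\label{lower}
We have $\E\rho_+(\Gamma)\geq\sqrt M+c\,w(T)-C$.
\end{lemma}

\begin{proof}
Let $\Gamma_1\in\R^{N\times N}$ and $\Gamma_2\in\R^{M\times M}$ be independent standard Gaussian matrices, and put $\tilde w=\E\max_{x\in T}x\cdot\Gamma_1x$. For $x\in T$ and unit $y\in\R^M$, the processes $y\cdot\Gamma x$ and $(x\cdot\Gamma_1x+y\cdot\Gamma_2y)/\sqrt2$ have variance one and covariances $a_0b_0\leq(a_0^2+b_0^2)/2$. By the Slepian inequality,
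$$ \sqrt2\,\E\rho_+(\Gamma)\geq\tilde w+\E\lambda_{\max}\left(\tfrac12(\Gamma_2+\Gamma_2^T)\right)\geq\tilde w+\sqrt{2M}-C. $$
The last step holds because $\lambda_{\max}-\sqrt{2M}$ has variance at most one and tends to zero in probability as $M\to\infty$~\cite{tw}.

It remains to show that $w(T)\leq C(1+\tilde w)$. Choose a maximal family $x_1,\dots,x_p\in T$ with $|x_i\cdot x_j|\leq1/\sqrt2$ for $i\neq j$. The variables $x_i\cdot\Gamma_1x_i$ are $1$-separated in $L^2$, so $\sqrt{\ln p}\leq C\tilde w$ by Sudakov's minoration. By maximality, $T$ is covered by the $2p$ sets $\{x\in T:\pm x\cdot x_i\geq1/\sqrt2\}$. For two points of one such set $a_0\geq0$, and so $a_0\geq a_0^2$. By the Slepian inequality each nonempty one has width at most $\tilde w$. Then~\eqref{herbst} gives $w(T)\leq\tilde w+\lambda/2+\lambda^{-1}\ln(2p)$ for every $\lambda>0$, that is, $w(T)\leq\tilde w+\sqrt{2\ln(2p)}$.
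\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\Phi\in\H^{m\times n}$ have independent $\mathcal N_\H(0,\frac1m)$ entries, and let $\Psi\in\R^{4m\times4n}$ have independent $\mathcal N(0,\frac1{4m})$ entries. Let $T$ be a closed set of unit vectors of width $w>0$. If $C_0/\sqrt w\leq\eta\leq1$, then with probability at least $1-4\exp(-c_0\eta^2w^2)$,
$$ (1-\eta)\,\E\,\delta_T(\Psi)\leq\delta_T(\Phi)\leq(1+\eta)\,\E\,\delta_T(\Psi). $$
\end{theorem}

\begin{proof}
Put $D=w(\sqrt M+w)/M$. The hypothesis forces $w\geq C_0^2$. If $C_0$ is large, then $w\geq1$ and Lemma~\ref{lower} gives $\E\rho_+(\Gamma)\geq\sqrt M+cw$. Hence
\begin{equation}\label{scale}
 \E\,\delta_T(\Psi)\geq\frac{\E\rho_+(\Gamma)^2}M-1\geq cD.
\end{equation}
For $X\in\{G,\Gamma\}$ we have $\delta_T(X/\sqrt M)=\max\{\rho_+(X)^2/M-1,\ 1-\rho_-(X)^2/M\}$. Let $d_X$ be the number obtained from this expression by replacing $\rho_\pm(X)^2$ with their expectations. By Corollary~\ref{squares},
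$$ |d_G-d_\Gamma|\leq CD/\sqrt w. $$
Each of the variables $\rho=\rho_\pm(X)$ has variance at most one, so
$$ |\rho^2-\E\rho^2|\leq|\rho-\E\rho|\,\big(2\E\rho+|\rho-\E\rho|\big)+1. $$
For $X=\Gamma$ we take expectations and use~\eqref{mean} to get $|\E\,\delta_T(\Psi)-d_\Gamma|\leq CD/w$. For $X=G$ and $1\leq t\leq w$, both $\rho_+$ and $\rho_-$ are within $t$ of their means with probability at least $1-4\ee^{-t^2/2}$. On this event $|\delta_T(\Phi)-d_G|\leq CtD/w$, and by~\eqref{scale}
$$ \left|\delta_T(\Phi)-\E\,\delta_T(\Psi)\right|\leq C_1\left(\frac1{\sqrt w}+\frac tw\right)\E\,\delta_T(\Psi) $$
with an absolute constant $C_1\geq1$. Take $C_0\geq2C_1$ and $t=\eta w/(2C_1)$, which lies in $[1,w]$.
\end{proof}

In real terms, $T_s$ consists of the unit vectors of $\R^{4n}$ supported on at most $s$ of the $n$ consecutive blocks of length four. Thus $\delta_{T_s}(\Psi)$ is the block restricted isometry constant of~$\Psi$. It is at most the ordinary real constant of order $4s$, which we denote by $\delta^\R_{4s}(\Psi)$.

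\begin{corollary}\label{sparse}
Let $L=s\ln(\ee n/s)$. For all $m$, all $1\leq s\leq n$ and $CL^{-1/4}\leq\eta\leq1$, with probability at least $1-4\exp(-c\eta^2L)$,
$$ \left|\frac{\delta_s(\Phi)}{\E\,\delta_{T_s}(\Psi)}-1\right|\leq\eta,\qquad\text{and in particular}\qquad \delta_s(\Phi)\leq(1+\eta)\,\E\,\delta^\R_{4s}(\Psi). $$
\end{corollary}

\begin{proof}
Take $s$ disjoint groups of $\lfloor n/s\rfloor$ coordinates and select the largest quaternion coordinate of $h$ in each. This shows that $w(T_s)\geq\sqrt s\,\E\max_{j\leq n/s}|h_j|\geq c\sqrt L$. Now apply Theorem~\ref{main}.
\end{proof}

Since $L\geq\ln(\ee n)$, the ratio in the corollary tends to one in probability as $n\to\infty$, uniformly in $m$ and $s$. The triples $(m,n,s)$ and $(4m,4n,4s)$ have the same proportions. Hence every asymptotic upper bound for the real Gaussian constants under proportional growth, including those of~\cite{bct,bt,stojnic}, is valid for quaternion matrices. By Corollary~\ref{squares} and concentration, this is also true for the left and the right constant separately.

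\medskip
We turn to the explicit bound.

\begin{theorem}\label{explicit}
Let $\Phi\in\H^{m\times n}$ have independent $\mathcal N_\H(0,\frac1m)$ entries and let $\delta,\varepsilon\in(0,1)$. If~\eqref{new} holds, then $\delta_T(\Phi)<\delta$ with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Put $R=\sqrt M$, $w=w(T)$, $\Lambda=\ln(2/\varepsilon)$ and $u=\sqrt{1+\delta}-1\in(0,\sqrt2-1)$. Let
$$ I(t)=\frac{t^2}2+t-\ln(1+t),\qquad u_1=u-\frac{w+3\sqrt2}R. $$
Then $2I(u)=\delta-\ln(1+\delta)$, and \eqref{new} says that $Ru_1\geq u\sqrt{\Lambda/I(u)}$. In particular $0<u_1<u$. The function $I(t)/t^2=\frac12+\int_0^1\frac{z\,dz}{1+tz}$ is decreasing and at most one for $t>0$, so
\begin{equation}\label{rate}
 Mu_1^2\geq MI(u_1)\geq\Lambda.
\end{equation}

\textit{The maximum.} Let $v=1+u_1$ and $\lambda=R(v-1/v)$. Apply Markov's inequality and Lemma~\ref{vectors} with $\psi=\norm\cdot$ and $\nu=0$. Since $\sqrt{12}<3\sqrt2$ and $\norm g\leq\frac{\norm g^2}{2Rv}+\frac{Rv}2$, we get
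$$ \Prob\big(\rho_+(G)\geq R(1+u)\big)\leq\ee^{-\lambda Rv}\,\E\,\ee^{\lambda\norm g}\leq\ee^{-\lambda Rv/2}\left(1-\frac\lambda{Rv}\right)^{-M/2}=\ee^{-MI(u_1)}\leq\frac\varepsilon2. $$

\textit{The minimum.} We first check that for $\lambda>0$,
\begin{equation}\label{chi}
 \ln\E\,\ee^{-\lambda\norm g}\leq-\lambda\sqrt{M-1}+\lambda^2/4.
\end{equation}
The derivative of the left-hand side is $-\E Y$, where $Y>0$ has density proportional to $t^{M-1}\ee^{-t^2/2-\lambda t}$. Integration by parts gives $(M-1)\E Y^{-1}=\E Y+\lambda$. By Jensen's inequality $\E Y(\E Y+\lambda)\geq M-1$, so $\E Y\geq\sqrt{M-1}-\lambda/2$. Integrating in $\lambda$ gives~\eqref{chi}.

Let $r=R(1-u-u^2)>0$. Since $(1-u-u^2)^2\geq1-2u-u^2=1-\delta$, we have $r\geq R\sqrt{1-\delta}$. Define
$$ \psi(z)=-\norm z\quad\text{for }\norm z\geq r,\qquad \psi(z)=-\frac{\norm z^2+r^2}{2r}\quad\text{for }\norm z\leq r. $$
This function is $\frac1r$-admissible. It satisfies $\psi(z)\leq-\norm z$ everywhere, and $\psi(z)\geq-r$ for $\norm z\leq r$. Here $\kappa=(1-u-u^2)^{-1}\leq1+\sqrt2$, and so $\kappa-1=\kappa u(1+u)\leq4u$. By Markov's inequality, Lemma~\ref{vectors}, \eqref{chi} and $\sqrt{M-1}\geq R-1/R$,
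$$ \Prob\big(\rho_-(G)\leq r\big)\leq\exp\left(-\lambda(R-r-w-K)+\frac{\lambda^2}4\right),\qquad K=\sqrt{12+6\kappa}+\frac{3\kappa/4+1}R. $$
Since $Ru\geq3\sqrt2$ and $3\kappa/4+1\leq3$,
$$ K\leq3\sqrt2\left(1+\frac{\kappa-1}6\right)+\frac u{\sqrt2}\leq3\sqrt2\,(1+u)\leq3\sqrt2+Ru^2. $$
Hence $R-r-w-K\geq Ru_1$. With $\lambda=2Ru_1$, inequality~\eqref{rate} shows that the last probability is at most $\ee^{-Mu_1^2}\leq\varepsilon/2$.

Outside these two events, $1-\delta<\norm{\Phi x}^2<1+\delta$ on the compact set $T$.
\end{proof}

\begin{corollary}\label{rows}
Let $w_1=0$ and $w_s=\sqrt{4s-3}$ for $s\geq2$. If $\delta,\varepsilon\in(0,1)$ and
\begin{equation}\label{newsparse}
 \sqrt m\geq\frac{w_s+3\sqrt2}{2(\sqrt{1+\delta}-1)}+\sqrt{\frac{\ln\binom ns+\ln(2/\varepsilon)}{2(\delta-\ln(1+\delta))}},
\end{equation}
then $\delta_s(\Phi)<\delta$ with probability at least $1-\varepsilon$.
\end{corollary}

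\begin{proof}
Fix a set of $s$ coordinates. For a unit quaternion $q$ we have $\norm{\Phi(xq)}=\norm{\Phi x}$. So among the unit vectors supported on this set, it suffices to consider those for which the first of the $s$ coordinates is real and nonnegative. They lie in a real subspace of dimension $4s-3$, and for $s=1$ there is only one of them. Their set therefore has width at most $w_s$. Apply Theorem~\ref{explicit} with $\varepsilon/\binom ns$ in place of $\varepsilon$ and sum over the supports.
\end{proof}

\section{Numerical comparison and sharpness}

We first verify that \eqref{old} always implies~\eqref{newsparse}. For $0<\delta\leq1/\sqrt3$,
$$ \frac\delta{2(\sqrt{1+\delta}-1)}\leq1.13,\qquad \frac{\delta^2}{2(\delta-\ln(1+\delta))}\leq1.38, $$
since both functions are increasing and the bounds hold at the endpoint. Also $(w_s+3\sqrt2)^2\leq21s$. This is checked directly for $s=1,2$ and follows from $(2+\sqrt6)^2<21$ for $s\geq3$. Let $\Lambda=s\ln(\ee n/s)+\ln(2/\varepsilon)$. By the Cauchy--Schwarz inequality, the square of the right-hand side of~\eqref{newsparse} is at most
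$$ \delta^{-2}\left(1.13\sqrt{21s}+\sqrt{1.38\Lambda}\right)^2\leq\delta^{-2}\left(\tfrac32\cdot1.13^2+1.38\right)(14s+\Lambda)<\frac{10}3\delta^{-2}(14s+\Lambda). $$
The last expression is the right-hand side of~\eqref{old}.

The table evaluates the two bounds on $m$ for $\delta=0.4$ and $\varepsilon=0.01$. We replaced $\ln\binom ns$ by $s\ln(\ee n/s)$ and rounded up to three significant digits.

\begin{center}
\begin{tabular}{rr|rr}
$n$ & $s$ & bound \eqref{old} & bound \eqref{newsparse}\\ \hline
$10^4$ & $10$ & $4\,680$ & $2\,920$\\
$10^5$ & $100$ & $45\,800$ & $21\,100$\\
$10^6$ & $1000$ & $457\,000$ & $189\,000$
\end{tabular}
\end{center}

For fixed $\delta,\varepsilon$ and $s/n\to0$, condition~\eqref{newsparse} becomes
$$ m\geq(1+o(1))\,\frac{s\ln(n/s)}{2(\delta-\ln(1+\delta))}. $$
For fixed $s$ this is one quarter of the real threshold in~\cite[Corollary~2]{djpy}. This leading term alone could also be reached with a fine net. Nets do not give the coefficient of $w(T)$ in~\eqref{new}, nor the two-sided statement of Theorem~\ref{main}.

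Finally, both coefficients in~\eqref{new} are optimal for each $\delta\in(0,1)$. Let $T$ be the unit sphere of $\R^n\subset\H^n$, so that $w(T)\sim\sqrt n$. On $\R^n$ the matrix $G$ acts as a real standard Gaussian $4m\times n$ matrix. If $n\to\infty$ and $n/(4m)\to\gamma>0$, then $\max_T\norm{\Phi x}\to1+\sqrt\gamma$ in probability~\cite{geman}. Thus $\delta_T(\Phi)<\delta$ fails with probability tending to one when $\sqrt\gamma>\sqrt{1+\delta}-1$, and the first denominator cannot be increased. If $T$ is a single point $x$, then $\norm{\Phi x}^2$ has the Gamma distribution with shape and rate $2m$. By Cram\'er's theorem,
$$ \Prob\big(\delta_T(\Phi)\geq\delta\big)=\exp\big(-(2+o(1))\,m\,(\delta-\ln(1+\delta))\big)\qquad\text{as }m\to\infty. $$
Letting $\varepsilon\to0$ shows that the second denominator cannot be increased either.

\section{Conclusion}

On every set of large width, $m$ quaternion Gaussian measurements have the same restricted isometry constant as $4m$ independent real ones, up to a relative error that depends only on the width. The leading-order quaternion problem is thereby reduced to the real one in every regime. In the explicit bound, the failure of Gordon's covariance inequality costs only an absolute constant added to the width. With one imaginary unit in place of three, the proof of Theorem~\ref{main} also compares complex $m\times n$ matrices with real $2m\times2n$ matrices.

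We do not claim that the constant $3\sqrt2$ or the rate $w(T)^{-1/2}$ is optimal. In particular, we do not know whether $|\E\rho_+(G)-\E\rho_+(\Gamma)|$ is bounded by an absolute constant.

\end{document}
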